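\documentclass{llncs}
\usepackage{amsmath,amssymb,etoolbox}
\newtheorem{observation}{Observation}
\AtEndEnvironment{proof}{\phantom{}\qed}
\newcommand{\miniheading}[1]{\smallskip\noindent\textbf{#1}.}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\bins}{\mathrm{bins}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}

\title{Balanced Partitions in Parametric Graph Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A parametric graph template describes the execution graph of a parallel loop
program by an $n$-vertex graph whose subgraphs are repeated. Maximum flows can be
computed on this description, but the resulting cuts use two processors and ignore
their load. We study load-balanced partitions into any number $p$ of parts, for
templates without sibling edges. For every fixed $\eps>0$, we compute a partition
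that exceeds the allowed load by a factor of at most $1+\eps$ and cuts at most
$O_\eps(\log n)$ times the optimal edge weight. This factor is independent of the
repetition counts. The runtime is polynomial even when these counts and $p$ are
given in binary. The main tool is a distribution over succinct forests that
approximates all cuts of the exponentially large graph within $O(\log n)$. Both
results extend to overlapping templates, losing at most a factor of the loop depth.
In contrast, for one fixed template, finding the optimal cost of a perfectly
balanced partition is NEXP-hard.
\end{abstract}

\section{Introduction}

To run a program in parallel, its operations must be divided evenly among the
processors so that little data moves between them. This is a balanced partitioning
problem on the execution graph. For a loop program, that graph can be exponentially
larger than the program and the binary encoding of its loop bounds.

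Ben-Nun, Gianinazzi, Hoefler, and Oltchik~\cite{source} represent such graphs as
\emph{parametric graph templates} and compute maximum flows without instantiating
them. Their method rests on a symmetry: between two vertices outside all loops, some
minimum cut treats all iterations of a loop alike. They name partitions into multiple
parts and lower bounds as directions for further work.

Balance destroys this symmetry. A partition that treats all iterations alike
does not distribute any loop, and with many processors even the number of parts is
exponential. Moreover, running a known approximation algorithm on the instantiated
graph gives a guarantee that is stated in terms of the size of that graph.

We show that repetition makes the exact problem provably intractable, but costs
almost nothing for approximation. Although good partitions are not symmetric, all of
them are captured by a few symmetric \emph{trees}. These trees can be constructed and
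partitioned in compressed form.

\subsection{Parametric Graph Templates}

A parametric graph template consists of a \emph{template graph} $G=(V,E)$ with $n$
vertices, $m$ edges and nonnegative integer edge weights $w$, nonempty
\emph{templates} $T_0=V,T_1,T_2,\dotsc\subseteq V$, and positive integer
\emph{parameters} $P_0=1,P_1,P_2,\dotsc$. Let $I(v)=\{i:v\in T_i\}$. An
\emph{instance} of $v$ is a pair $(v,x)$ with
$x\in\prod_{i\in I(v)}\mathbb Z_{P_i}$. The \emph{instantiation} has all instances as
its vertices. It joins $(u,x)$ and $(v,y)$ by an edge of weight $w(uv)$ if $uv\in E$
and $x,y$ agree on $I(u)\cap I(v)$.

We call the templates \emph{nested} if they form a tree under strict inclusion,
incomparable templates are disjoint, and the smallest templates containing the two
ends of an edge are equal or adjacent in this tree. This is the model
of~\cite{source}. We do not allow its optional \emph{sibling edges} (see
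Section~\ref{sec:sibling}).

Our main results also hold if templates overlap. The \emph{width} $\omega$ is the
largest number of pairwise incomparable templates with a common vertex. Nested
templates have $\omega=1$, and $d\ge1$ loops around each vertex give $\omega\le d$.
Overlap lets a template distinguish array elements. For example, matrix
multiplication has vertices $a,b,c$ adjacent to a vertex $*$, and templates
$\{*,a,c\}$, $\{*,b,c\}$, $\{*,a,b\}$ for its three loops.

\subsection{Related Work}

\miniheading{Templates} Maximum flows~\cite{source}, global minimum cuts, and tree
subgraph isomorphism~\cite{long} have been studied on nested templates. We are not
aware of an earlier algorithm for balanced cuts in this model.

\miniheading{Balanced Partitions} On explicit $n$-vertex graphs, perfectly balanced
partitions admit no finite approximation factor unless P${}={}$NP~\cite{AR}. If parts
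may be twice the average size, factors $O(\log n)$~\cite{ENRS} and
$O(\sqrt{\log n\log p})$~\cite{KNS} are achievable. For parts of $1+\eps$ times the
average size, Feldmann and Foschini~\cite{FF} obtain $O(\log n)$. They reduce to
trees, enumerate how many components of each size class a cut can produce, and pack
the components into bins. We follow this outline. However, our components can be
exponentially numerous, so the enumeration has to be replaced.

\miniheading{Decomposition Trees} R\"acke~\cite{Racke} approximates all cuts of a
graph by a distribution over trees, within a factor logarithmic in the number of
vertices. He reduces this task to the metric embeddings of Fakcharoenphol, Rao, and
Talwar~\cite{FRT}; see also~\cite{AF}. Hajiaghayi~\cite{Haj} recently obtained the
same bound with spanning trees. We use the reduction of~\cite{Racke} and the theorem
of~\cite{FRT}, but apply them only to the template graph.

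\miniheading{Succinct Graphs} Succinct inputs often raise the complexity of a graph
problem~\cite{PY,LW}. Marathe et al.~\cite{MHSR} give approximation algorithms for
problems such as independent set on restricted hierarchical and periodic
specifications. Our lower bound starts from the tiling problem of Gottesman and
Irani~\cite{GI}.

\subsection{Problem Statement}

Each vertex of $G$ has a nonnegative integer \emph{load}, which its instances inherit.
A \emph{$p$-partition} $\pi$ assigns every instance to one of $p$ parts. Its cost,
$\cost(\pi)$, is the total weight of the edges between different parts. This is the
measure of data movement in~\cite{source}. It does not depend on edge directions, so
we omit them. For an integer $M\ge1$, let $\OPT$ be the least cost of a $p$-partition
in which every part has load at most $M$. We assume that such a partition exists. In
particular, the total load $N$ is at most $pM$.

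All numbers, including $p$ and $M$, are given in binary, and \emph{polynomial} refers
to the length of this input. To \emph{compute} a partition means to build a data
structure that returns the part of any given instance in polynomial time.

\subsection{Our Results}

We first show that all cuts of the instantiation are approximated within
$O(\omega\log n)$ by a polynomial-time computable distribution over succinct forests
(Theorem~\ref{thm:trees}). We call the technique \emph{Cluster Lifting}.

Our main result is a deterministic polynomial-time algorithm that, for fixed $\eps>0$,
computes a $p$-partition with loads at most $(1+\eps)M$ and cost
$O_\eps(\omega\log n)\cdot\OPT$ (Theorem~\ref{thm:main}). It uses no extra parts. The
constant depends on $\eps$, unlike in~\cite{FF}, and becomes absolute for loads up to
$(2+\eps)M$. The technique, \emph{Cut Overlay}, splits bin packing into constantly many
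tests, finds one cut per test, and takes their union.

For nested templates and few parts, \emph{Instance Bundling} produces an explicit graph
with $O(np^2/\eps)$ vertices that loses nothing in cost and a factor $1+\eps$ in load
(Theorem~\ref{thm:bundle}). This gives a randomized factor
$O(\sqrt{\log n\log\min(p,n)})$ with loads at most $(2+\eps)M$, for fixed $\eps$.

Finally, there is one fixed template graph with nested templates for which perfectly
balanced partitioning is NEXP-complete (Theorem~\ref{thm:hard}). Thus, without any
complexity assumption, the exact problem has no polynomial-time algorithm.

\section{Preliminaries}

Logarithms are binary and $n\ge2$. We merge parallel edges and delete self-loops and
edges of weight zero. For $C\subseteq V$, let $\delta(C)$ be the set of edges of $G$
with exactly one end in $C$.

\miniheading{Instances of a set} For nonempty $C\subseteq V$, let
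$I(C)=\{i:C\subseteq T_i\}$ and $P(C)=\prod_{i\in I(C)}P_i$. Each
$x\in\prod_{i\in I(C)}\mathbb Z_{P_i}$ defines an \emph{instance of $C$}, namely
\[
X(C,x)=\{(v,y): v\in C,\ y\text{ extends }x\}.
\]

\miniheading{Reweighting} As in~\cite{source}, we write
$w'(uv)=w(uv)\prod_{i\in I(u)\cup I(v)}P_i$ for the total weight of the instances of
the edge $uv$.

\miniheading{Translations} Adding a fixed element of $\prod_i\mathbb Z_{P_i}$ to all
indices is an automorphism of the instantiation. These \emph{translations} act
transitively on the instances of each vertex, edge, and set.

\begin{observation}\label{obs:walk}
Let $W$ be a walk from $u$ to $v$ in $G$, and let $(u,x)$ and $(v,y)$ be instances.
Suppose $x_i=y_i$ whenever $T_i$ contains all of $W$. Then some walk from $(u,x)$ to
$(v,y)$ in the instantiation projects to $W$.
\end{observation}
\begin{proof}
For each $i$, consider the maximal segments of $W$ inside $T_i$. Set index $i$ to $x_i$
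on a segment that starts $W$, to $y_i$ on a segment that ends $W$, and to $0$ on the
others. This is consistent by assumption, and consecutive vertices agree on their
common indices.
\end{proof}

\miniheading{Hierarchies} A \emph{hierarchy} is a laminar family of nonempty subsets of
$V$, called \emph{clusters}, that contains all singletons and whose maximal members are
the connected components of $G$. Let $C_{uv}$ be the smallest cluster containing the
edge $uv$. We use the deterministic version of the tree embedding theorem
of~\cite{FRT}, applied to each component.

\begin{lemma}[\cite{FRT}]\label{lem:frt}
Given positive rational edge lengths $\ell$, one can find in polynomial time a hierarchy
and numbers $\Delta(C)$ with these properties. Any two vertices of $C$ are at
distance at most $\Delta(C)$ in $G$. If $C\subsetneq D$, then
$\Delta(C)\le\Delta(D)/2$. Finally,
\[
\sum_{uv\in E}w'(uv)\,\Delta(C_{uv})\le O(\log n)\sum_{e\in E}w'(e)\,\ell(e).
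\]
\end{lemma}

\section{Template Decomposition Trees}

A hierarchy of $G$ has fewer than $2n$ clusters. We turn it into a forest whose leaves
are the vertices of the instantiation. Then, we choose hierarchies whose forests can be
routed in the instantiation with low congestion.

\subsection{Cluster Lifting}

\miniheading{Algorithm: Cluster Lifting} Given a hierarchy, its \emph{lifted forest} $Y$
has a node $(C,x)$ for every instance $X(C,x)$ of every cluster. If $C$ has parent $D$,
join $(C,x)$ to $(D,x|_{I(D)})$ by an edge of weight $w'(\delta(C))/P(C)$. Identify the
leaf $(\{v\},x)$ with the instance $(v,x)$.

\smallskip
The leaves below $(C,x)$ are exactly $X(C,x)$. For a partition $\pi$, let $\cut_Y(\pi)$
be the least weight of an edge set of $Y$ whose removal disconnects all pairs of leaves
in different parts.

\begin{lemma}\label{lem:dominate}
The weight of the edge above $(C,x)$ equals the weight of the edges of the instantiation
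that leave $X(C,x)$. Moreover, $\cost(\pi)\le\cut_Y(\pi)$ for every partition $\pi$.
\end{lemma}
\begin{proof}
If $u,v\in C$, then $I(C)\subseteq I(u)\cap I(v)$, so every instance of $uv$ lies inside
one instance of $C$. Every instance of an edge in $\delta(C)$ leaves exactly one
instance of $C$. By translation, their total weight $w'(\delta(C))$ is shared equally
among the $P(C)$ instances of $C$.

Taking $C$ to be a component of $G$ shows that the ends of any edge of the instantiation
lie in the same tree. If an edge set $F$ of $Y$ disconnects them, the edge leaves
$X(C,x)$ for some node $(C,x)$ directly below an edge of $F$. Summing over $F$ proves
the second claim.
\end{proof}

\subsection{Routing a Lifted Forest}

An \emph{embedding} of $Y$ maps each node to a vertex of the instantiation, each leaf to
itself, and each edge to a walk between the images of its ends. The \emph{traffic} on an
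edge of the instantiation is the total weight of the forest edges routed through it,
counted with multiplicity.

A shortest path in $G$ need not lift to a walk between the required instances, because
an index can change only when the walk leaves its template. We therefore add detours.
Fix a vertex $r_C$ in every cluster $C$. If $C$ has parent $D$, a \emph{connector} for
$C$ is a walk $W_C$ from $r_C$ to $r_D$ such that every template containing all of $W_C$
contains $D$. Given connectors, define
\[
\rho(e)=\frac1{w'(e)}\sum_C w'(\delta(C))\cdot(\text{number of times $W_C$ uses $e$}).
\]

\begin{lemma}\label{lem:embed}
There is a distribution over embeddings of $Y$ in which every instance of every edge $e$
has expected traffic $\rho(e)\,w(e)$.
\end{lemma}
\begin{proof}
Map $(C,x)$ to the instance of $r_C$ obtained by padding $x$ with zeros. This fixes the
leaves. The images of $(C,x)$ and its parent agree on $I(D)$, so by
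Observation~\ref{obs:walk} they are joined by a lift of $W_C$. The forest edges above the
instances of $C$ have total weight $w'(\delta(C))$. Hence, the total traffic on the
instances of $e$ is $\rho(e)w'(e)$.

Translations also act on $Y$ and preserve its weights. Conjugate the embedding by a
uniformly random translation. The result is again an embedding, and its expected traffic
is the same on all $w'(e)/w(e)$ instances of $e$.
\end{proof}

\begin{lemma}\label{lem:oracle}
There is $\alpha_0=O(\omega\log n)$ such that, for any positive rational lengths $\ell$,
we can find in polynomial time a hierarchy and connectors with
\[
\sum_e\rho(e)w'(e)\ell(e)\le\alpha_0\sum_e w'(e)\ell(e).
\]
\end{lemma}
\begin{proof}
Take the hierarchy of Lemma~\ref{lem:frt}, and let $C$ have parent $D$. Consider the
templates that contain $r_C$ but do not contain $D$. At most $\omega$ distinct sets
among them are maximal. For each maximal one, pick a vertex of $D$ outside it. Let $W_C$
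go from $r_C$ through the picked vertices to $r_D$ along shortest paths. It leaves every
template under consideration, so it is a connector. Its length is at most
$(\omega+1)\Delta(D)$.

The left-hand side of the claim equals
\[
\sum_C w'(\delta(C))\,\ell(W_C)=\sum_{uv\in E}w'(uv)\sum_{C:\,uv\in\delta(C)}\ell(W_C).
\]
The parents of the clusters that contain $u$ but not $v$ form a chain ending in $C_{uv}$.
Their values $\Delta$ sum to at most $2\Delta(C_{uv})$. The same holds with $u$ and $v$
exchanged. So the inner sum is at most $4(\omega+1)\Delta(C_{uv})$, and
Lemma~\ref{lem:frt} gives the bound.
\end{proof}

\subsection{Approximating All Cuts}

By Lemma~\ref{lem:embed}, there are only $m$ congestion constraints to satisfy. We meet
them with the multiplicative weights method, as R\"acke~\cite{Racke} does.

\begin{theorem}\label{thm:trees}
For a parametric graph template of width $\omega$, one can compute in deterministic
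polynomial time a distribution over polynomially many hierarchies whose lifted forests
$Y$ satisfy the following, with $\alpha=O(\omega\log n)$.
\begin{enumerate}
\item[(a)] There is a random embedding of $Y$ in which the expected traffic on every
edge, over both $Y$ and the embedding, is at most $\alpha$ times its weight.
\item[(b)] Every partition $\pi$ of the instantiation has $\cost(\pi)\le\cut_Y(\pi)$ for
all $Y$, and $\mathbb E[\cut_Y(\pi)]\le\alpha\cdot\cost(\pi)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $m\ge1$, and start with $L_e=0$ for all $e\in E$. In each round, apply
Lemma~\ref{lem:oracle} to $\ell(e)=2^{\lceil L_e\rceil}/w'(e)$. Give the resulting
hierarchy the largest probability $\lambda$ such that $\lambda\rho(e)\le1$ for all $e$
and the total probability stays at most $1$. Add $\lambda\rho(e)$ to each $L_e$. Stop
when the total probability is $1$.

Let $\Phi=\sum_e2^{L_e}$. Since $2^z\le1+z$ on $[0,1]$, a round increases $\Phi$ by at
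most
\[
\lambda\sum_e2^{\lceil L_e\rceil}\rho(e)\le\lambda\alpha_0\sum_e2^{\lceil L_e\rceil}
\le2\lambda\alpha_0\Phi .
\]
Hence $\Phi\le m\exp(2\alpha_0)$ throughout, and $L_e\le\alpha:=\log m+3\alpha_0$. Every
round but the last raises some $L_e$ by $1$, so there are at most $m\alpha+1$ rounds. At
the end, $L_e=\mathbb E[\rho(e)]$, and Lemma~\ref{lem:embed} gives (a).

For (b), color each node of $Y$ by the part of its image under the embedding. Removing
the bichromatic edges separates the parts. Each of them is routed through an edge that
$\pi$ cuts, so their expected weight is at most $\alpha\cdot\cost(\pi)$. The other
inequality is Lemma~\ref{lem:dominate}.
\end{proof}

\section{Template Balanced Partitions}

It remains to cut a lifted forest into components that can be packed into $p$ bins. We
may round the loads of the components. Rounding their \emph{number}, however, could cost
extra bins, and there are too many possible numbers to enumerate.

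Fix an integer $k\ge1$, and let $\gamma=1+1/k$ and $U=M/k^2$. The \emph{label} of a
number $\sigma\in[0,M]$ is $\lfloor\sigma/U\rfloor$. The \emph{signature} of a family of
such numbers is the vector $g\in\mathbb Z^{k^2}$ in which $g_a$ counts the members with
label $a\ge1$. Let $\bins(g)$ be the least number of bins of capacity $k^2$ that hold
these labels. To \emph{refine} a family is to replace each member by nonnegative numbers
whose sum is no larger.

\subsection{Packing Tests}

\emph{Chv\'atal functions} are built from rational linear functions by taking nonnegative
rational combinations and rounding up. Blair and Jeroslow~\cite{BJ} prove the following.
For a rational matrix $A$ and a rational vector $c\ge0$, there are finitely many
Chv\'atal functions whose maximum equals
$\min\{c^{\top}y:Ay=b,\ y\ge0\text{ integral}\}$ for every feasible $b$.

\begin{lemma}\label{lem:tests}
There are an integer $q$ and \emph{tests} $\chi_1,\dots,\chi_K:\mathbb Z^{k^2}\to\mathbb Q$,
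depending only on $k$, such that:
\begin{enumerate}
\item[(a)] $\bins(g)=\max_j\chi_j(g)$ for every signature $g$;
\item[(b)] each test is a linear function of $g$ plus a function of $g\bmod q$;
\item[(c)] refining a family increases no test of its signature.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{configuration} is a signature that fits into one bin. A \emph{split of $a$} is
the change in signature when one label $a$ is replaced by zero or more smaller labels of
sum at most $a$. Let the columns of $A$ be the configurations, at cost $1$, and the
splits, at cost $0$. Let $\val(b)$ be the value of this integer program, and let the tests
be its Chv\'atal functions.

For a signature $g$, clearly $\val(g)\le\bins(g)$. Conversely, take a solution, fill bins
according to its configurations, and carry out its splits in order of decreasing $a$. When
we reach $a$, no remaining split creates a label $a$. As $g_a\ge0$, enough labels $a$ are
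therefore present. A split never overfills a bin, so we obtain a packing of $g$. This
proves (a).

Property (b) follows by induction on the construction of a Chv\'atal function: when
rounding up, multiply the period by the denominators of the linear part. Induction also
shows that Chv\'atal functions are subadditive. For a split $r$, we have
$\chi_j(r)\le\val(r)=0$, and so $\chi_j(g+r)\le\chi_j(g)$. Since
$\sum_i\lfloor\sigma_i/U\rfloor\le\lfloor\sum_i\sigma_i/U\rfloor$, a refinement changes the
signature by a sum of splits. This proves (c).
\end{proof}

We say that a family \emph{passes} a test if the test of its signature is at most $p$.

\subsection{Passing a Single Test}

Attach the trees of a lifted forest to a new root by edges of weight $0$, and give all
inner nodes load $0$. Call the resulting tree $Y$ again. A \emph{grammar} is a sequence of
rules, each of which defines a rooted tree as
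\begin{enumerate}
\item a single node with a given load,
\item an earlier tree below a new root of load $0$, joined by an edge of given weight, or
\item disjoint copies of two earlier trees, with their roots merged.
\end{enumerate}
The subtrees at the instances of a cluster are isomorphic. An instance of $D$ has
$P(C)/P(D)$ children for each child cluster $C$, and these can be produced by repeated
doubling. Hence, $Y$ has a grammar with a polynomial number $s$ of rules.

\begin{lemma}\label{lem:dp}
Let $\chi$ be a test or the zero function. Suppose that the components of $Y-F^*$ have
loads at most $M$ and that these loads pass $\chi$. For fixed $k$, we can find in
polynomial time a succinct edge set $F$ whose weight is at most $\gamma$ times that of
$F^*$, and an estimate $\hat\sigma\le M$ for each component of $Y-F$. The load of a
component is at most $\gamma\hat\sigma$, and the estimates pass $\chi$. For $\chi=0$, the
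runtime is also polynomial in $k$.
\end{lemma}
\begin{proof}
To \emph{truncate} an integer, keep its leading $\lceil\log(4ks)\rceil$ bits and set the
others to zero. This loses a factor of at most $1+1/(2ks)$. Only polynomially many
truncated values lie below the total load or the total edge weight.

Given an edge set of a tree in the grammar, evaluate its weight and the load of the root
component bottom-up along the rules, truncating both after each rule. If the edge of a
rule of the second type is removed, the component below it is \emph{finished}, and its
current estimate becomes final. The last root component is finished at the end. Estimates
never exceed the true values. They fall short by a factor of at most
$(1+1/(2ks))^s\le\gamma$.

The \emph{state} of the edge set consists of the two estimates and the residue modulo $q$
of the signature of the finished estimates. (For $\chi=0$, omit the residue.) Discard
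states whose load estimate exceeds $M$. For each rule and state, store the least value of
the linear part of $\chi$ on this signature, exactly and with back pointers. The state
after a rule depends only on the states of its operands and on whether its edge is removed,
and the linear part is additive. So the table can be filled in polynomial time. By
Lemma~\ref{lem:tests}(b), each entry minimizes $\chi$ within its state.

Among the final entries that pass $\chi$, return one of least estimated weight. The
estimates for $F^*$ refine its true loads, so they pass $\chi$ by
Lemma~\ref{lem:tests}(c). Thus the entry for the state of $F^*$ is a candidate, which gives
the bound on the weight.
\end{proof}

\subsection{Cut Overlay}

Different tests may call for different cuts. But further cuts cannot spoil a test that is
already passed, so we use all of them at once.

\miniheading{Algorithm: Cut Overlay} For each tree $Y$ from Theorem~\ref{thm:trees}:
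\begin{enumerate}
\item Run the algorithm of Lemma~\ref{lem:dp} for each test $\chi_j$ to get a set $F_j$. If
some run has no passing entry, skip $Y$. Let $F=F_1\cup\dots\cup F_K$.
\item Give a component of $Y-F$ with load $\sigma$ the label of $\sigma/\gamma$. Call it
\emph{large} if this label is at least $k$, and \emph{small} otherwise.
\item Pack the large components, by their labels, into $p$ bins of capacity $k^2$.
\item Add each small component of positive load to a bin whose load is below $M$. Put
components of load zero into the first bin.
\end{enumerate}
Return the partition of the leaves for the tree whose set $F$ is lightest.

\begin{lemma}\label{lem:overlay}
Cut Overlay returns a $p$-partition with loads at most $\gamma^2M$ and cost at most
$\gamma K\alpha\cdot\OPT$.
\end{lemma}
\begin{proof}
Consider a tree that is not skipped. A component of $Y-F_j$ with estimate $\hat\sigma$ is a
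union of components of $Y-F$ with total load at most $\gamma\hat\sigma$. So the numbers
$\sigma/\gamma$ refine the estimates of every $F_j$. By Lemma~\ref{lem:tests}(c) they pass
all tests, and by Lemma~\ref{lem:tests}(a) Step~3 is possible.

A large component with label $a$ has load less than $\gamma U(a+1)\le\gamma^2Ua$. After
Step~3, every bin therefore has load at most $\gamma^2M$. While positive load is unplaced,
some bin has load below $M$, because $N\le pM$. A small component has load less than
$\gamma M/k$, so adding it leaves this bin below $(1+\gamma/k)M\le\gamma^2M$. The cost is at
most the weight of $F$, by Lemma~\ref{lem:dominate}.

Let $\pi^*$ be an optimal partition. By Theorem~\ref{thm:trees}(b), some tree has an edge
set $F^*$ of weight at most $\alpha\cdot\OPT$ that separates the parts of $\pi^*$. (Include
the edges of weight $0$ at the root.) Its components can be grouped into $p$ bins of load
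at most $M$, so their loads pass every test. This tree is not skipped, and each of its sets
$F_j$ has weight at most $\gamma\alpha\cdot\OPT$.
\end{proof}

\begin{lemma}\label{lem:time}
For fixed $k$, Cut Overlay computes its partition in polynomial time.
\end{lemma}
\begin{proof}
Think of the grammar as unfolded into its derivation tree. The back pointers give each node
a rule and $K$ states, which we call its \emph{kind}. There are polynomially many kinds. The
kind of a node determines the kinds of its children and whether its edge is in $F$. It thus
determines the exact load of a component of $Y-F$ that is finished there. Counting bottom-up
over the kinds gives these loads, the number of components of each kind, and the weight of
$F$. The indices of an instance specify a path in the derivation tree. Adding up the counts
to the left of this path gives the rank of its component among those of the same kind.

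Step~3 is an integer program with one variable per configuration, so it is solvable in
polynomial time~\cite{Lenstra}. Number the bins of each configuration consecutively. Fill
each slot of the configuration across these bins, taking components of the required label in
order of kind and rank. This divides the bins into polynomially many intervals, within which
all bins receive the same kinds.

In Step~4, handle one kind at a time. Go through the intervals, giving each bin the fewest
components that raise its load to at least $M$. When the kind runs out, one interval is
divided into at most three. So the number of intervals stays polynomial. The bin of a
component is found from its kind and rank by a range lookup and a division.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a parametric graph template of width $\omega$, and let $p$, $M$, and the parameters
be given in binary. One can deterministically compute a $p$-partition
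\begin{enumerate}
\item[(a)] with loads at most $(1+\eps)M$ and cost $O_\eps(\omega\log n)\cdot\OPT$, in
polynomial time for every fixed $\eps>0$;
\item[(b)] with loads at most $(2+\eps)M$ and cost $O(\omega\log n)\cdot\OPT$, in time
polynomial in the input length and $1/\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $k=\lceil3/\eps\rceil$, so that $\gamma^2\le1+\eps$. Part (a) follows from
Lemmas~\ref{lem:overlay} and~\ref{lem:time}. For (b), replace the tests by the single function
$\chi=0$ and treat all components as small. Each has load at most $\gamma M$, so Step~4 gives
loads at most $(1+\gamma)M$. The bounds on cost and time hold with $K=1$.
\end{proof}

\subsection{Instance Bundling}

If the templates are nested and $p$ is small, we can reduce to an explicit graph without
increasing the optimal cost. The construction combines the ideas of Partial Instantiation and
Edge Reweighting from~\cite{source}.

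\miniheading{Algorithm: Instance Bundling} Let $\theta=\eps M/p$. A template is \emph{heavy}
if it is the root or its instances have load above $\theta$, and \emph{light} otherwise.
Consider a light template $T$ with a heavy parent. Inside each instance of the parent, group
the instances of $T$ into \emph{bundles} of load at most $\theta$, all but one of which have
load above $\theta/2$. Within each bundle, merge all instances of the same vertex of $G$,
adding up loads and edge weights.

\begin{theorem}\label{thm:bundle}
For nested templates and $0<\eps\le1$, Instance Bundling produces a quotient of the
instantiation with $O(np^2/\eps)$ vertices, in time polynomial in the input length, $p$, and
$1/\eps$. The quotient has a $p$-partition with loads at most $(1+\eps)M$ and cost at most
$\OPT$.
\end{theorem}
\begin{proof}
A heavy template has at most $1+N/\theta$ instances, so each template $T$ as above has at most
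$1+3N/\theta$ bundles. Hence, every vertex of $G$ gives at most $1+3p^2/\eps$ vertices of the
quotient. Loads and weights are obtained by multiplying parameters and bundle sizes.

Keep an optimal partition $\pi^*$ on the vertices outside the bundles. As the templates are
nested, no edge joins two bundles. For a bundle of $T$, choose the index of $T$ uniformly within
the bundle, and the indices of all descendants of $T$ uniformly. This selects one instance of
each $v\in T$. Give the merged vertex $v$ the part that $\pi^*$ gives to this instance. All
instances of a vertex or edge that meet the bundle are equally likely to be selected. So the
expected cost of the bundle and its expected contribution to each part are those under $\pi^*$.

Now consider the linear program that chooses a distribution over assignments for each bundle,
keeps all $p$ expected loads at most $M$, and minimizes the expected cost. We have shown that
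its value is at most $\OPT$. It has one equation per bundle and $p$ further constraints. In a
basic optimal solution, at most $p$ bundles therefore use more than one assignment (a standard
argument, cf.~\cite{LST}). Give each of these its cheapest assignment. The cost does not
increase, and each load increases by at most $p\theta=\eps M$.
\end{proof}

\begin{corollary}
For nested templates, $p\ge2$, and fixed $\eps>0$, a randomized polynomial-time algorithm
computes, with high probability, a $p$-partition with loads at most $(2+\eps)M$ and cost
$O(\sqrt{\log n\log\min(p,n)})\cdot\OPT$.
\end{corollary}
\begin{proof}
For $p>n$, use Theorem~\ref{thm:main}(b). Otherwise, the quotient has $n'=O(n^3)$ vertices. Let
$U'=\eps M/n'$. Replace each vertex of load $\sigma$ by $\lfloor\sigma/U'\rfloor+1$ vertices, tied
together by edges too heavy to be cut. The partition of Theorem~\ref{thm:bundle} now has at most
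$M'=\lfloor(1+2\eps)M/U'\rfloor$ vertices per part. Pad the graph to $pM'=O(n^4)$ vertices with
isolated ones. The algorithm of~\cite{KNS} finds $p$ parts of at most $2M'$ vertices, at a cost
within $O(\sqrt{\log(pM')\log p})$ of the best partition into equal parts. The loads are at most
$(2+4\eps)M$, and we rescale $\eps$.
\end{proof}

\section{A Lower Bound for Exact Partitions}

We show that the exact problem is intractable even for a fixed program. The idea is that perfect
balance lets disconnected pieces of the graph compare numbers: two pieces fill a part only if
their sizes are complementary.

\subsection{Box Systems}

A \emph{box system} with $s$ \emph{ports} consists of an integer $R\ge1$, two boxes of the form
$\prod_i\{0,\dots,Q_i\}$ with $Q_i\ge1$, and integer affine maps $f^+$ and $f^-$ from the first
and the second box to $\mathbb Z^s$. A \emph{solution} is a list of $R$ points from each box such
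that, for every port $j$, the values of $f^+_j$ on the first list and of $f^-_j$ on the second list
form the same multiset.

Gottesman and Irani~\cite{GI} show that the following problem is NEXP-complete for a certain fixed
set of tiles, fixed lists of allowed horizontal and vertical pairs, and a fixed corner tile. Given
$S$ in binary, can the $S\times S$ grid be tiled with the corner tile in all four corners?

\begin{lemma}\label{lem:box}
Solvability of box systems is NEXP-hard for some fixed number of ports and fixed dimensions of the
boxes.
\end{lemma}
\begin{proof}
Let the tiles be $0,\dots,c-1$, assume $S\ge2$, and let $R=S^2$. A point of the first box has
coordinates $x,y\in\{0,\dots,S-1\}$, positions $z_1,z_2\in\{0,\dots,R-1\}$, and tiles
$\tau,\tau_1,\tau_2$. Write $z=x+Sy$. We require that
\begin{itemize}
\item $z_1\in\{z+1,\,z+1-R\}$ and $z_2\in\{z+S,\,z+S-R\}$;
\item $(\tau,\tau_1)$ is an allowed horizontal pair, unless $x=S-1$;
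\item $(\tau,\tau_2)$ is an allowed vertical pair, unless $y=S-1$;
\item $\tau$ is the corner tile if $(x,y)$ is a corner.
\end{itemize}
This is a fixed Boolean combination of linear inequalities in bounded variables, with coefficients
depending on $S$. With a fixed number of indicator and slack variables, it becomes a fixed number of
linear equations. Each equation gives a port on which $f^-$ is zero.

The second box has coordinates $\zeta_1,\zeta_2\in\{0,\dots,cR-1\}$. For $i=1,2$, one port compares
$cz+\tau$ with $\zeta_i$, and another compares $cz_i+\tau_i$ with $\zeta_i$. These four ports can be
satisfied exactly if the multisets of pairs $(z,\tau)$, $(z_1,\tau_1)$, and $(z_2,\tau_2)$ coincide.
In that case, the multiset of the $R$ positions $z$ is invariant under adding $1$ modulo $R$, so every
position occurs once. Thus $\tau_i$ is the tile at position $z_i$, and the points describe a valid
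tiling. Conversely, every valid tiling gives such a list of points.
\end{proof}

\subsection{Switches}

Let $r=2s\ge4$. A \emph{switch} is attached to $r$ \emph{hubs} $1,\dots,r$. It has a \emph{cell}
$(g,h)$ for every ordered pair of distinct hubs. Cells in the same row (equal $g$) or the same column
(equal $h$) are joined by \emph{inner} edges of weight $1$. The cell $(g,h)$ is joined to the hubs $g$
and $h$ by edges whose common weight exceeds the number of inner edges. The cell is \emph{off} if it is
in the part of $g$, and \emph{on} if it is in the part of $h$.

\begin{lemma}\label{lem:switch}
If the hubs lie in distinct parts, the cost of a switch attains its minimum $c_0$ exactly when all cells
are off or all cells are on.
\end{lemma}
\begin{proof}
At least one hub edge of every cell is cut. Cutting both costs more than all inner edges, so in an
optimum every cell is off or on. A row edge is then uncut only if both its ends are off, and a column
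edge only if both are on. So each cell has at most $r-2$ uncut inner edges. Equality holds for all cells
exactly if the row of each off cell is off and the column of each on cell is on. This means that the
setting is constant along every row and every column. Since $r\ge3$, the rows and columns connect all
cells.
\end{proof}

\subsection{The Reduction}

Below the root, create one template with parameter $R$ for each sign $\pm$. It has $r$ hubs. For each
coordinate $i$ of the corresponding box, it contains a child template with parameter $Q_i$ that holds a
switch. Every hub and every cell has a \emph{leaf}, joined to it by an edge of weight $1$. Each leaf forms
a template of its own, so a parameter sets the number of its copies. All loads are $1$. The template
graph, its weights, and its templates do not depend on the input.

An instance of the template for a sign is \emph{in state $t$} if its hubs lie in distinct parts, no leaf
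edge is cut, and for each $i$ exactly $t_i$ switches are entirely on and the others entirely off. The
\emph{piece} of a hub is the set of vertices of this instance in its part. Let $B$ be a large integer,
$M=20rB$, and $p=rR$. We choose the numbers of leaves so that in state $t$ the piece of hub $g$ has size
\begin{equation}\label{eq:piece}
M/2\pm\bigl(gB+(-1)^g f^{\pm}_{\lceil g/2\rceil}(t)\bigr).
\end{equation}
To do so, let $a$ be the coefficient of $t_i$ in $\pm f^\pm_j$. In switch $i$, give the cell $(2j-1,2j)$
exactly $1+\max(a,0)$ leaves and the cell $(2j,2j-1)$ exactly $1+\max(-a,0)$ leaves. Give all other cells
one leaf. Turning the switch on then moves a net amount $a$ from hub $2j-1$ to hub $2j$, and all other
moves cancel. Finally, choose the leaves of the hubs so that \eqref{eq:piece} holds for $t=0$. Summing
\eqref{eq:piece} shows that there are $pM$ vertices.

Let $\beta$ be $c_0$ times the number of switch instances. Call $M/2\pm gB$ the \emph{nominal size} of hub
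$g$. Let $Z$ bound three quantities: $\beta$, the number of vertices other than leaves of hubs, and the
difference between the nominal size of any hub and its number of leaves. None of them depends on $B$. Set
$B=5Z$. All parameters are then positive and have polynomial length.

\begin{lemma}\label{lem:reduction}
The instantiation has a partition into $p$ parts of size $M$ with cost at most $\beta$ if and only if the
box system has a solution.
\end{lemma}
\begin{proof}
Take such a partition. At most $Z$ leaves are separated from their hubs. A part with three hubs would thus
have at least $3(9rB-Z)-Z>M$ vertices. As there are $2p$ hubs, every part has exactly two. Its size differs
from the sum of their nominal sizes by at most $4Z<B$. That sum and $M$ are multiples of $B$, so they are
equal. Hence, the two hubs have the same number and opposite signs.

In particular, the hubs of each instance lie in distinct parts. By Lemma~\ref{lem:switch} the cost is at
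least $\beta$, and equality forces every instance into some state. By \eqref{eq:piece}, the part of two hubs
numbered $2j$, in states $t$ and $t'$, has size $M+f^+_j(t)-f^-_j(t')$. These parts therefore match equal
values at port $j$, and the states form a solution.

Conversely, given a solution, use its points as states. For each port $j$, fix a bijection between the two
lists that matches equal values. Use it to pair the pieces of the hubs $2j$, and likewise those of the hubs
$2j-1$. Every part has size $M$, and the cost is $\beta$.
\end{proof}

A nondeterministic exponential-time algorithm can instantiate the graph and guess the partition. Together
with Lemmas~\ref{lem:box} and~\ref{lem:reduction} and the time hierarchy theorem, this yields:

\begin{theorem}\label{thm:hard}
There is a fixed weighted template graph with fixed nested templates for which the following problem is
NEXP-complete. Given the parameters, $p$, and $\beta$ in binary, can the instantiation be divided into $p$
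parts with equally many vertices at cost at most $\beta$? In particular, this problem is not in
$\mathrm P$.
\end{theorem}

\section{Edges Between Sibling Templates}\label{sec:sibling}

A \emph{sibling edge}~\cite{source} joins instances of the same template according to a bijection of their
indices. Theorem~\ref{thm:trees}(a) cannot be extended to such edges.

\begin{observation}
For nested templates, the bound $O(\log n)$ in Theorem~\ref{thm:trees}(a) is optimal. With sibling edges, no
distribution over dominating forests satisfies (a) with a bound that is independent of the parameters.
\end{observation}
\begin{proof}
Here a forest is \emph{dominating} if each of its edges weighs at least as much as the cut it defines, as in
Lemma~\ref{lem:dominate}. Demands that are routable in the graph are then routable in the forest. Mapping
their paths through the random embedding gives an $\alpha$-competitive oblivious routing~\cite{Racke}. On
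the $S\times S$ grid, this requires $\alpha=\Omega(\log S)$~\cite{MMVW}. The grid is its own template graph,
which proves the first claim. Its edges also split into four matchings, each of which defines an involution.
So one vertex with four sibling edges instantiates the grid, up to self-loops and doubling of all edges.
\end{proof}

\section{Conclusion}

Execution graphs given by nested templates can be divided among any number of processors without being
instantiated. The loads exceed their bound by an arbitrarily small constant fraction, and the cut is within a
factor logarithmic in the size of the program. Exact optimization with perfect balance is impossible in
polynomial time, already for a fixed template.

It remains open whether the constant in Theorem~\ref{thm:main}(a) can be made independent of $\eps$, and
whether partitioning remains approximable when sibling edges are short shifts. Other objectives are also of
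interest, such as the largest cut at a single processor, or charging a value only once per processor that
reads it.

\end{document}
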